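\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]

\theoremstyle{plain}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylemma}[mydef]{Lemma}
\newtheorem{mycor}[mydef]{Corollary}

\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}

\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\States}{\mathcal{X}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Ergodic Backward Stochastic Difference Equations Without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Allan and Cohen for ergodic backward stochastic difference equations, in which the noise is a time-homogeneous finite state Markov chain and the driver $f(x,z)$ is $\gamma$-balanced. No coupling, mixing estimate or change of measure on paths is needed. One inequality for transition matrices, proved by telescoping a sum, gives both the vanishing discount limit and the uniqueness, up to a constant, of the stationary Markovian solution. Their assumption of uniform ergodicity is weakened to that of a single closed class, so the chain may be periodic.
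\end{abstract}

\section{Introducing the Problem}

\subsection{Introduction}

Ergodic Backward Stochastic Differential Equations (EBSDEs) describe control problems in which the cost is a long run average. They originate with Fuhrman, Hu and Tessitore \cite{FHT}; see also Debussche, Hu and Tessitore \cite{DHT} and, for continuous time Markov chains, Cohen and Hu \cite{CH}. For a finite state chain $X$ in discrete time, with martingale differences $M$, the equation reads
\begin{equation}\label{eq:EBSDE}
Y_T = Y_t - \sum_{t \leq s < T} \big( f(X_s,Z_s) - \lambda \big) + \sum_{t \leq s < T} Z_s^{\ast}M_{s+1}, \qquad 0 \leq t < T < \infty,
\end{equation}
the unknowns being adapted processes $Y,Z$ and a real number $\lambda$.

The main theorem of Allan and Cohen \cite[Theorem 4.4]{AC} concerns a uniformly ergodic chain and a $\gamma$-balanced driver. It says that the solutions of the corresponding discounted equations yield, as the discount vanishes, a solution of (\ref{eq:EBSDE}) with $Y_t = v(X_t)$, that a solution of this form is unique up to a constant, and that all bounded solutions share the same $\lambda$. In their proof, the discounted solutions are built from finite horizon equations by changes of measure. These solutions are then bounded using ergodicity estimates, which come from Nummelin splitting and exponential moments of coupling times.

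We know of no later proof of this theorem. However, $v$ solves a vector equation $\Phi(v) = v + \lambda\one$ (see \cite[Remark 4.7]{AC}), and three established methods for such equations suggest shorter routes.
\begin{itemize}
\item The closest to ours is the vanishing discount method of Ross \cite{Ross}, used for controlled continuous time chains on connected graphs by Gu\'eant and Manziuk \cite[Section 4]{GM}. The discounted solution is represented as the value of a control problem and estimated through mean hitting times. Uniqueness, in \cite{GM}, is a separate maximum principle.
\item In nonlinear Perron--Frobenius theory, one bounds certain invariant sets, proves that a bounded orbit forces an eigenvector, and checks a further criterion for uniqueness; see Gaubert and Gunawardena \cite[Theorem 9]{GG} and Akian, Gaubert and Hochart \cite[Theorems 2.1 and 3.1]{AGH}.
\item For an aperiodic chain, one can show that an iterate of $\Phi$ is a contraction modulo constants, as Federgruen, Schweitzer and Tijms \cite{FST} do for Markov decision problems.
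\end{itemize}
With either of the last two methods, the discounted equations and their limit still have to be treated afterwards.

The proof below keeps the vanishing discount limit, which is part of the statement, and needs none of these other arguments. Its only fixed point is that of the discounted equation. The structure of the chain enters only through the inequality
$$\max u - \min u \leq K \, \|B^{\ast}u - u\|_{\infty},$$
which holds for all transition matrices $B \geq \gamma A$ when the transition matrix $A$ of $X$ has a single closed class. Applied to a discounted solution it gives existence, and applied to a difference of solutions it gives uniqueness. Inequalities of this type are familiar in Markov decision theory; for recent instances see Lu et al.\ \cite[Lemma C.5]{Lu} and Zurek and Chen \cite{ZC}. Our contribution is to show that this one, proved in a few lines, can replace the machinery of \cite{AC}.

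Section 2 passes between the stochastic equations and vector equations, and solves the discounted problem. Section 3 proves the inequality. In Section 4 we deduce the theorem, followed by a rate of convergence and the comparison theorem. No result of \cite{AC} is assumed. Numbering of results in \cite{AC, AGH, GG, GM} follows the arXiv versions.

\subsection{Markov chains and balanced drivers}

We adopt the notation of \cite{AC}. The state space $\States$ is the standard basis of $\Reals^N$, a star denotes transposition, and $\one = (1,\ldots,1)^{\ast}$. A vector $z \in \Reals^N$ is identified with the function $z(x) = z^{\ast}x$ on $\States$, and we put
$$\|z\| = \max_x |z(x)|, \qquad \osc(z) = \max_x z(x) - \min_x z(x).$$
Inequalities between vectors or matrices are entrywise. A \emph{transition matrix} $B$ has probability vectors as its columns. Thus $(B^{\ast}z)(x)$ is an average of values of $z$, and in particular $B^{\ast}\one = \one$ and $\|B^{\ast}z\| \leq \|z\|$.

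Throughout, $X$ is a time-homogeneous Markov chain on $\States$ with transition matrix $A$ and completed natural filtration $\{\F_t\}$, and $M_{t+1} = X_{t+1} - AX_t$. An \emph{atom} of $\F_t$ is an event of positive probability which prescribes $X_0,\ldots,X_t$. An $\F_t$-measurable variable $W$ is a.s.\ constant on each atom $F$, and we call this constant $W|_F$. For adapted $\Reals^N$-valued processes, $Z \sim_M Z'$ means that $Z_t^{\ast}M_{t+1} = (Z'_t)^{\ast}M_{t+1}$ a.s.\ for all $t$.

We discard any state which is almost surely never visited, so that each $x \in \States$ has $\Prob(X_t = x) > 0$ for some $t$. Remark~\ref{Convention} shows that nothing is lost.

\begin{mydef}\label{Balanced}
Let $\gamma \in (0,1)$. A driver $f : \States \times \Reals^N \to \Reals$ is \emph{$\gamma$-balanced} if, for each pair $z,z' \in \Reals^N$, there is a transition matrix $B$ with $\gamma A \leq B \leq \gamma^{-1}A$ and
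$$f(x,z) - f(x,z') = (z-z')^{\ast}(B-A)x \qquad \text{for all } x \in \States.$$
\end{mydef}

\begin{myremark}\label{Convention}
In \cite[Definition 2.8]{AC} this condition is imposed almost surely along $X$, with a random probability vector $\psi$ in place of $BX_t$. Evaluating $\psi$ on any one atom where $X_t = x$ provides the column $Bx$ for each visited state $x$. Both $Ax$ and $Bx$ are then supported on visited states. Hence, almost surely, neither $f(X_t,z)$ nor $z^{\ast}M_{t+1}$ depends on the other coordinates of $z$, and deleting the unvisited states leaves the equations unchanged. It also preserves uniform ergodicity, and the property of having a single closed class. A normalisation $v(x_0) = 0$ must in any case be made at a visited state, since otherwise it places no constraint on $v(X_t)$.
\end{myremark}

From now on $f$ is $\gamma$-balanced, and $C := \|f(\cdot,0)\|$. Define $\Phi : \Reals^N \to \Reals^N$ by
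$$\Phi(z)(x) := f(x,z) + z^{\ast}Ax.$$
With $B$ depending on $z,z'$ as in Definition~\ref{Balanced}, we have
\begin{equation}\label{eq:Linearise}
\Phi(z) - \Phi(z') = B^{\ast}(z-z').
\end{equation}
It follows that $\|\Phi(z) - \Phi(z')\| \leq \|z-z'\|$ and $\Phi(z + c\one) = \Phi(z) + c\one$ for $c \in \Reals$.

\section{Infinite Horizon Equations}

\subsection{One-step dynamics}

We treat the discounted and ergodic equations together. For $\alpha \geq 0$ and $\lambda \in \Reals$, consider adapted pairs $(Y,Z)$ satisfying, a.s.\ for all $t \geq 0$,
\begin{equation}\label{eq:OneStep}
Y_{t+1} = (1+\alpha)Y_t + \lambda - f(X_t,Z_t) + Z_t^{\ast}M_{t+1}.
\end{equation}
For $\alpha = 0$ this is equivalent to (\ref{eq:EBSDE}). For $\alpha > 0$ and $\lambda = 0$ it is the \emph{discounted BSDE} of \cite{AC}. We call a solution \emph{bounded} if $\sup_t \esssup |Y_t| < \infty$; no bound on $Z$ will be needed.

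Subtracting from (\ref{eq:OneStep}) its conditional expectation gives
\begin{equation}\label{eq:ZfromY}
Z_t^{\ast}M_{t+1} = Y_{t+1} - \E[Y_{t+1} \mid \F_t],
\end{equation}
so two solutions for which $Y' - Y$ is a constant satisfy $Z \sim_M Z'$. In terms of $\Phi$, equation (\ref{eq:OneStep}) reads
\begin{equation}\label{eq:OneStepPhi}
Y_{t+1} - Z_t(X_{t+1}) = (1+\alpha)Y_t + \lambda - \Phi(Z_t)(X_t).
\end{equation}
If $\Phi(v) = (1+\alpha)v + \lambda\one$, then $Y_t = v(X_t)$, $Z_t = v$ is a bounded solution, because both sides of (\ref{eq:OneStepPhi}) vanish.

To compare two solutions we use the averaging idea behind \cite[Proposition 2.2]{AC}, but over a single step, so that no measure on paths has to be constructed.

\begin{mylemma}\label{Average}
Let $(Y,Z)$ and $(Y',Z')$ solve (\ref{eq:OneStep}) with parameters $(\alpha,\lambda)$ and $(\alpha,\lambda')$, and put $D = Y' - Y$. Let $F$ be an atom of $\F_t$ on which $X_t = x$, and write $F_y = F \cap \{X_{t+1} = y\}$. There is a probability vector $b$, with $\gamma Ax \leq b \leq \gamma^{-1}Ax$, such that
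\begin{equation}\label{eq:Average}
(1+\alpha)D_t|_F + \lambda' - \lambda = \sum_{y \,:\, b(y) > 0} b(y) \, D_{t+1}|_{F_y}.
\end{equation}
Consequently, the numbers $s_t = \esssup D_t$ satisfy
\begin{equation}\label{eq:Growth}
s_{t+1} \geq (1+\alpha)s_t + \lambda' - \lambda.
\end{equation}
\end{mylemma}

\begin{proof}
Take $B$ from (\ref{eq:Linearise}) for the pair $Z'_t|_F, Z_t|_F$, and set $b = Bx$ and $\zeta = (Z'_t - Z_t)|_F$. If $b(y) > 0$ then $\Prob(F_y) = \Prob(F)\,y^{\ast}Ax > 0$, so we may subtract the two instances of (\ref{eq:OneStepPhi}) on $F_y$ to get
$$D_{t+1}|_{F_y} - \zeta(y) = (1+\alpha)D_t|_F + \lambda' - \lambda - \zeta^{\ast}b.$$
Multiply by $b(y)$ and sum over $y$. The terms in $\zeta$ cancel, leaving (\ref{eq:Average}). The right side of (\ref{eq:Average}) is at most $s_{t+1}$, and maximising over $F$ gives (\ref{eq:Growth}).
\end{proof}

\subsection{Discounted solutions}

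Existence in the discounted case is the contraction argument of Shapley \cite{Shapley}.

\begin{myprop}\label{Discounted}
For each $\alpha > 0$ there is a vector $v^{\alpha}$ with $\Phi(v^{\alpha}) = (1+\alpha)v^{\alpha}$ and $\alpha\|v^{\alpha}\| \leq C$. The pair $Y_t = v^{\alpha}(X_t)$, $Z_t = v^{\alpha}$ is the only bounded solution of the discounted BSDE, up to indistinguishability and $\sim_M$.
\end{myprop}

\begin{proof}
The map $(1+\alpha)^{-1}\Phi$ is a contraction, so it has a fixed point $v^{\alpha}$, and $(1+\alpha)\|v^{\alpha}\| = \|\Phi(v^{\alpha})\| \leq C + \|v^{\alpha}\|$. By (\ref{eq:OneStepPhi}), the stated pair is a solution. Given another bounded solution $(Y',Z')$, (\ref{eq:Growth}) says that $s_{t+1} \geq (1+\alpha)s_t$. A bounded sequence with this property has no positive term, so $Y' \leq Y$. By symmetry $Y' = Y$, and then $Z \sim_M Z'$ by (\ref{eq:ZfromY}).
\end{proof}

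\section{Markov Chains with One Closed Class}

\subsection{An oscillation bound}

\begin{mydef}
The chain is \emph{unichain} if some state $o$ can be reached from every state; equivalently, if it has exactly one closed communicating class. It is \emph{uniformly ergodic} if there are a probability vector $\pi$ and $R,\rho > 0$ such that $\|A^t\mu - \pi\|_{TV} \leq Re^{-\rho t}$ for all $t \geq 0$ and all probability vectors $\mu$, where $\|\nu\|_{TV} = \frac12\sum_x |\nu(x)|$.
\end{mydef}

A uniformly ergodic chain is unichain, as any $o$ with $\pi(o) > 0$ will do. In the unichain case, since $\States$ is finite, we can fix $m \geq 1$ and $a > 0$ such that each state $x$ has $o^{\ast}A^nx \geq a$ for some $n \leq m$. Put
$$K := \frac{2m}{a\gamma^m}.$$

\begin{mylemma}\label{Oscillation}
Suppose that $X$ is unichain. For every transition matrix $B \geq \gamma A$ and every $u \in \Reals^N$,
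$$\osc(u) \leq K \, \|B^{\ast}u - u\|.$$
\end{mylemma}

\begin{proof}
Write $P = B^{\ast}$. Let $x$ minimise $u$, so that $w = u - u(x)\one$ is nonnegative and vanishes at $x$. Choose $n \leq m$ with $o^{\ast}A^nx \geq a$. Then $o^{\ast}B^nx \geq a\gamma^m$, whence
$$a\gamma^m w(o) \leq (P^nw)(x) = \sum_{0 \leq k < n} \big(P^k(Pw - w)\big)(x) \leq m\|Pw - w\|.$$
Since $Pw - w = Pu - u$, this says that $u(o) - \min u \leq \frac12 K\|Pu - u\|$. Replacing $u$ by $-u$ gives the same bound for $\max u - u(o)$, and we add the two.
\end{proof}

\subsection{Uniform ergodicity under perturbation}

This subsection is not used in the sequel. The estimate which Lemma~\ref{Oscillation} replaces, \cite[Theorem 3.5]{AC}, has an interest of its own, so we record that it follows from Doeblin's classical argument (see Meyn and Tweedie \cite[Chapter 16]{MT}).

\begin{myprop}
Suppose that $X$ is uniformly ergodic, and let $\epsilon > 0$. There is $\rho > 0$, depending only on $A$, $\gamma$ and $\epsilon$, such that each transition matrix $B \geq \gamma A$ has an invariant probability vector $\pi_B$ with
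$$\|B^t\mu - \pi_B\|_{TV} \leq (1+\epsilon)e^{-\rho t}$$
for all $t \geq 0$ and all probability vectors $\mu$.
\end{myprop}

\begin{proof}
Take $o$ with $\pi(o) > 0$, and $\ell \geq 1$ with $o^{\ast}A^{\ell}x \geq \pi(o)/2$ for all $x$. With $\delta = \gamma^{\ell}\pi(o)/2$, we can write $B^{\ell} = \delta \, o\one^{\ast} + (1-\delta)G$ for a transition matrix $G$. Transition matrices do not increase $\|\cdot\|_{TV}$, so $\|B^{\ell}\nu\|_{TV} \leq (1-\delta)\|\nu\|_{TV}$ whenever $\one^{\ast}\nu = 0$. Like every finite transition matrix, $B$ has an invariant probability vector $\pi_B$. Setting $r = \min\{1+\epsilon, (1-\delta)^{-1}\} > 1$, we obtain
$$\|B^t(\mu - \pi_B)\|_{TV} \leq (1-\delta)^{\lfloor t/\ell \rfloor} \leq r^{-\lfloor t/\ell \rfloor} \leq (1+\epsilon)r^{-t/\ell}.$$
Take $\rho = \ell^{-1}\log r$.
\end{proof}

\section{Ergodic BSDEs}

Fix a state $x_0$, and put $u^{\alpha} := v^{\alpha} - v^{\alpha}(x_0)\one$, with $v^{\alpha}$ as in Proposition~\ref{Discounted}. The next two results contain Lemma 4.3 and Theorem 4.4 of \cite{AC}.

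\begin{mylemma}\label{Limit}
Suppose that $X$ is unichain. Then $\|u^{\alpha}\| \leq \osc(v^{\alpha}) \leq 2KC$ for all $\alpha > 0$, and there are $v \in \Reals^N$, $\lambda \in \Reals$ and a sequence $\alpha_n \searrow 0$ with
$$u^{\alpha_n} \to v \qquad \text{and} \qquad \alpha_n v^{\alpha_n} \to \lambda\one.$$
\end{mylemma}

\begin{proof}
Applying (\ref{eq:Linearise}) to the pair $v^{\alpha}, 0$ gives
$$B^{\ast}v^{\alpha} - v^{\alpha} = \alpha v^{\alpha} - f(\cdot,0).$$
The right side has norm at most $2C$, so the bound follows from Lemma~\ref{Oscillation}. The bounded family $(u^{\alpha}, \alpha v^{\alpha}(x_0))$ converges to some $(v,\lambda)$ along a sequence $\alpha_n \searrow 0$, and along this sequence $\alpha v^{\alpha} = \alpha u^{\alpha} + \alpha v^{\alpha}(x_0)\one \to \lambda\one$.
\end{proof}

\begin{mythm}\label{Main}
Suppose that $X$ is uniformly ergodic, or merely unichain, and that $f$ is $\gamma$-balanced. Take $v$ and $\lambda$ from Lemma~\ref{Limit}, and set $Y_t = v(X_t)$, $Z_t = v$.
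\begin{enumerate}[(i)]
\item The triple $(Y,Z,\lambda)$ is a bounded solution of (\ref{eq:EBSDE}), and $v(x_0) = 0$.
\item Every bounded solution $(Y',Z',\lambda')$, Markovian or not, has $\lambda' = \lambda$.
\item If moreover $Y'_t = v'(X_t)$ for some function $v'$ and all $t$, then $v' - v$ is constant and $Z' \sim_M Z$. In particular, $Y' = Y$ if $v'(x_0) = 0$.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) As $\Phi$ commutes with the addition of constants, $\Phi(u^{\alpha}) = u^{\alpha} + \alpha v^{\alpha}$. Passing to the limit along $\alpha_n$ gives $v(x_0) = 0$ and
\begin{equation}\label{eq:Vector}
\Phi(v) = v + \lambda\one.
\end{equation}
By (\ref{eq:OneStepPhi}), the triple is a solution.

(ii) By (\ref{eq:Growth}) with $\alpha = 0$, we have $s_t \geq s_0 + t(\lambda' - \lambda)$. Since $s_t$ is bounded, $\lambda' \leq \lambda$. By symmetry, $\lambda' = \lambda$.

(iii) Let $d = v' - v$. For each state $x$, choose a time $t$ and an atom on which $X_t = x$. By (ii), equation (\ref{eq:Average}) becomes $d(x) = d^{\ast}b_x$ for a probability vector $b_x \geq \gamma Ax$. The transition matrix $B$ with columns $b_x$ thus satisfies $B \geq \gamma A$ and $B^{\ast}d = d$. By Lemma~\ref{Oscillation}, $d$ is constant, and (\ref{eq:ZfromY}) gives $Z' \sim_M Z$.
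\end{proof}

This completes the proof of the main theorem. The same inequality shows that no subsequence is necessary, as in \cite[Corollary 4.5]{AC}, and supplies a rate.

\begin{mycor}
Under the assumptions of Theorem~\ref{Main}, for every $\alpha > 0$,
$$\|\alpha v^{\alpha} - \lambda\one\| \leq 2KC\alpha \qquad \text{and} \qquad \|u^{\alpha} - v\| \leq 2K^2C\alpha.$$
\end{mycor}

\begin{proof}
Let $d = u^{\alpha} - v$. Applying (\ref{eq:Linearise}) to $u^{\alpha}, v$ gives $B^{\ast}d - d = \alpha v^{\alpha} - \lambda\one$. This vector is nonpositive where $d$ is largest and nonnegative where $d$ is smallest. Its norm is therefore at most its oscillation, which is $\alpha\osc(v^{\alpha}) \leq 2KC\alpha$. Since $d(x_0) = 0$, Lemma~\ref{Oscillation} gives $\|d\| \leq \osc(d) \leq 2K^2C\alpha$.
\end{proof}

The comparison theorem \cite[Theorem 4.8]{AC} can be read from (\ref{eq:Vector}).

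\begin{mycor}
Suppose that $X$ is unichain, and that $f \geq f'$ are $\gamma$-balanced drivers. If $(Y,Z,\lambda)$ and $(Y',Z',\lambda')$ are bounded solutions of the respective equations (\ref{eq:EBSDE}), then $\lambda \geq \lambda'$.
\end{mycor}

\begin{proof}
Let $\Phi' \leq \Phi$ be the map associated with $f'$. By (\ref{eq:Vector}) and Theorem~\ref{Main}(ii), there are $v,v'$ with $\Phi(v) = v + \lambda\one$ and $\Phi'(v') = v' + \lambda'\one$. With $d = v - v'$,
$$(\lambda - \lambda')\one \geq \Phi'(v) - \Phi'(v') - d = B^{\ast}d - d$$
for a transition matrix $B$. The right side is nonnegative where $d$ is smallest.
\end{proof}

\begin{myremark}
Given our convention that all states are visited, the unichain assumption cannot be weakened. Suppose that $S_1$ and $S_2$ are distinct closed classes, and let $f(x,z)$ be $1$ for $x \in S_1$ and $0$ otherwise. This driver is $\gamma$-balanced, with $B = A$. For any solution of (\ref{eq:EBSDE}), $\E[Y_T - Y_t \mid \F_t]$ equals $(T-t)(\lambda - 1)$ on $\{X_t \in S_1\}$ and $(T-t)\lambda$ on $\{X_t \in S_2\}$. Both events have positive probability for large $t$, so a bounded solution would need both $\lambda = 1$ and $\lambda = 0$.
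\end{myremark}

\section{Conclusion}

For a finite state chain and a $\gamma$-balanced driver $f(x,z)$, the theorem of Allan and Cohen rests on three elementary facts: an averaging identity over one time step, the contraction property of the discounted map, and Lemma~\ref{Oscillation}. The only outside results used in its proof are the Banach fixed point theorem and the Bolzano--Weierstrass theorem.

The argument never requires the law of the chain to converge. It asks only that one state be reachable from the points where a given function is largest and smallest, with a probability bounded below for all the perturbed chains. This is why transient states need no separate treatment, and why periodic chains with a single closed class are covered as well.

\begin{thebibliography}{99}

\bibitem{AGH} M.~Akian, S.~Gaubert and A.~Hochart. A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors. \emph{Discrete Contin. Dyn. Syst.}, 40:207--231, 2020. arXiv:1812.09871.

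\bibitem{AC} A.~L. Allan and S.~N. Cohen. Ergodic backward stochastic difference equations. \emph{Stochastics}, 88(8):1207--1239, 2016. arXiv:1509.00231.

\bibitem{CH} S.~N. Cohen and Y.~Hu. Ergodic BSDEs driven by Markov chains. \emph{SIAM J. Control Optim.}, 51:4138--4168, 2013.

\bibitem{DHT} A.~Debussche, Y.~Hu and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121:407--426, 2011.

\bibitem{FST} A.~Federgruen, P.~J. Schweitzer and H.~C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. \emph{J. Math. Anal. Appl.}, 65:711--730, 1978.

\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{GG} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356:4931--4950, 2004. arXiv:math/0105091.

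\bibitem{GM} O.~Gu\'eant and I.~Manziuk. Optimal control on graphs: existence, uniqueness, and long-term behavior. \emph{ESAIM Control Optim. Calc. Var.}, 26, article 22, 2020. arXiv:1902.08926.

\bibitem{Lu} N.~Lu, E.~Lee, R.~Ao, D.~Simchi-Levi and J.~Lu. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.

\bibitem{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem{Ross} S.~M. Ross. Non-discounted denumerable Markovian decision models. \emph{Ann. Math. Statist.}, 39:412--423, 1968.

\bibitem{Shapley} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39:1095--1100, 1953.

\bibitem{ZC} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

\end{thebibliography}

\end{document}
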